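# A NOTE ON THE CRITICAL REGULARIZATION PARAMETER IN STOCHASTIC PROGRAMMING OVER LIPSCHITZ MAPS

Claude

*Autonomous unpublished manuscript*

We study empirical risk minimization over the Lipschitz maps from $\mathbb R^k$ to $\mathbb R^m$, with a convex loss and a Tikhonov penalty of weight $\alpha_n$ on the Lipschitz norm. Two questions are answered:

1. Exactly which sequences $\alpha_n$ make the procedure consistent?
2. How do the minimizers behave below, at and above the threshold?

For noisy data, consistency holds if and only if $\alpha_n\to0$ and $\liminf n^{1/k}\alpha_n\ge a_*$, and we identify the constant $a_*$. It is infinite for $k\le2$. For $k\ge3$ and the absolute loss it is given by the constant of random bipartite matching, and it does not depend on the law of the noise. As $a_*$ is crossed, the Lipschitz norm of the minimizers drops from order $n^{1/k}$ to order one.

*Keywords:* stochastic programming, Tikhonov's regularization, overfitting, Kantorovich norm, random matching, sharp threshold

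*Classification:* 90C15, 62G08, 60D05

## 1. PROBLEM SETTING

Let $(X,Y)$ be a random vector with $X\in\mathbb R^k$ and $Y$ in a Borel set $\mathcal Y\subset\mathbb R^m$. Let $\mathcal L:\mathcal Y\times\mathbb R^m\to[0,\infty)$ be a measurable loss function. We write $|\cdot|$ for the Euclidean norm and for volume. Denote by $F$ the class of all maps $f:\mathbb R^k\to\mathbb R^m$ with
$$\|f\|_L:=\sup_{x\ne x'}\frac{|f(x)-f(x')|}{|x-x'|}<\infty .$$
The quantity of interest is
$$R^*:=\inf_{f\in F}R(f),\qquad R(f):=E\mathcal L(Y,f(X)).\tag{1}$$
The law of $(X,Y)$ is known only through i.i.d. observations $(X_i,Y_i)$, $i\le n$, which give the empirical risk
$$R_n(f):=\frac1n\sum_{i=1}^n\mathcal L(Y_i,f(X_i)).$$

The class $F$ is so large that $\inf_F R_n$ usually does not converge to $R^*$. Gordienko and Gryazin [8] added a penalty on $\|f\|_L$. They proved that the risk of the minimizers tends to $R^*$ when the weight of the penalty vanishes but exceeds the Kantorovich distance between the true and the empirical distributions. Our aim is to find how small this weight can be, including the exact constant.

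Below, $\mu$ is the law of $X$, $\mu_n$ is the empirical law of $X_1,\dots,X_n$, and $\rho$ is the density of the absolutely continuous part of $\mu$. "W.h.p." means "with probability tending to one". The letter $C$ denotes constants that do not depend on $n$.

## 2. ASSUMPTIONS AND EXAMPLE

**Assumption 1.** Each function $\mathcal L(y,\cdot)$ is convex, and there are positive constants $L,c,c'$ such that for all $y,z,z'$
$$|\mathcal L(y,z)-\mathcal L(y,z')|\le L|z-z'|,\qquad \mathcal L(y,z)+\mathcal L(y,z')\ge c|z-z'|-c'.$$

This covers every loss $\psi(y-z)$ with $\psi\ge0$ convex, Lipschitz and tending to infinity at infinity. Examples are the absolute, quantile and Huber losses.

**Assumption 2.** There is $f_*\in F$ with $R(f_*)=R^*<\infty$, and with probability one $\mathcal L(Y,\cdot)$ is differentiable at $f_*(X)$.

Define the *score*
$$\xi:=-L^{-1}\nabla_z\mathcal L(Y,f_*(X)),$$
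and let $\nu_x$ be its conditional law given $X=x$. Differentiating $R(f_*+tg)$ at $t=0$ for bounded $g\in F$, we get
$$|\xi|\le1,\qquad E[\xi\mid X]=0.\tag{2}$$

The next assumption is not needed for the consistency criterion.

**Assumption 3.** (a) Either $k\ge3$ and $E|X|^\beta<\infty$ for some $\beta>k/(k-1)$, or $k\le2$ and $X$ is bounded.

(b) For $\mu$-almost every $x$, the point $f_*(x)$ is the only minimizer of $z\mapsto E[\mathcal L(Y,z)\mid X=x]$.

**Example 1.** Let $m=1$ and $\mathcal L(y,z)=|y-z|$. Let $X$ be uniform on $[0,1]^k$, and $Y=f_*(X)+\varepsilon\eta$, where $f_*\in F$, $\varepsilon>0$, and $\eta$ is standard normal and independent of $X$. For $k=1$ this is a version of the example in [8]. Assumptions 1–3 hold with $L=1$, and $\xi=\operatorname{sign}\eta$. We have $R^*=\varepsilon\sqrt{2/\pi}$, whereas interpolation gives $\inf_FR_n=0$.

## 3. REGULARIZATION

As in [8], for $\alpha_n>0$ we put
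$$V(f):=L\max\{1,\|f\|_L\},\qquad G_n(f):=R_n(f)+\alpha_nV(f),\qquad G_n^*:=\inf_{f\in F}G_n(f).$$
We call the sequence $\{\alpha_n\}$ *consistent* if $G_n^*\to R^*$ in probability.

The parameters chosen in [8] are at least of order $n^{-1/(k+m)}$. For bounded data, the complexity bounds for Lipschitz classes (see [9, 14]) lead to the weaker sufficient condition $n^{-1/k}\ll\alpha_n\ll1$. Exact orders of the risk under a fixed Lipschitz constraint were recently found for least squares in [17]. For a graph total variation penalty, [7] describes regimes of overfitting and of consistency, separated by the order of magnitude of the parameter. In high-dimensional statistics, a standard sufficient condition is that the parameter exceed a multiple of the dual norm of the score [3, 16].

None of these results gives a necessary and sufficient condition. To our knowledge, the following problems have not been treated:

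(1) Describe all consistent sequences $\{\alpha_n\}$.

(2) Determine the behaviour of the minimizers on both sides of the threshold and at the threshold itself.

They are solved in Theorems 1 and 2. For $k\ge3$ and under Assumption 3(a), asymptotic domination of the dual norm of the score, with factor exactly one, turns out to be necessary as well as sufficient. For $k\le2$ it is not necessary.

## 4. THE CRITICAL CONSTANT

In this section $(X_i,\xi_i)$ are any i.i.d. pairs satisfying (2). Put $\|g\|_*:=\max\{\|g\|_L,|g(0)|\}$ and
$$\sigma_n(g):=\frac1n\sum_{i=1}^n\xi_i\cdot g(X_i),\qquad \varkappa_n:=\sup_{\|g\|_*\le1}\sigma_n(g).$$
Thus $\varkappa_n$ is a Kantorovich norm of the score. The Kantorovich distance between two laws is denoted by $\varkappa(\nu,\nu')$.

Let $\nu$ be a centered law on the unit ball of $\mathbb R^m$. Take a Poisson process $\{U_i\}$ of unit intensity in $\mathbb R^k$, with independent marks $\zeta_i\sim\nu$. For a cube $Q$ of side $\ell$, let $F_0(Q)$ consist of the maps $\phi$ with $\|\phi\|_L\le1$ that vanish outside $Q$. Define
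$$d_\nu(\ell):=\ell^{-k}E\sup_{\phi\in F_0(Q)}\sum_i\zeta_i\cdot\phi(U_i),\qquad b(\nu):=\sup_{\ell>0}d_\nu(\ell).$$
Such maps on cubes with disjoint interiors can be glued without increasing the Lipschitz norm. Hence $d_\nu(\ell')\ge(\ell\lfloor\ell'/\ell\rfloor/\ell')^kd_\nu(\ell)$, and so $d_\nu(\ell)\to b(\nu)$ as $\ell\to\infty$. Each $d_\nu(\ell)$ is continuous in $\nu$, so $b$ is measurable. The *critical constant* is
$$a_*:=\int_{\{\rho>0\}}b(\nu_x)\,\rho(x)^{1-1/k}\,dx\in[0,\infty].\tag{3}$$

We write $b_k$ for $b(\nu)$ when $m=1$ and $\nu$ is uniform on $\{-1,1\}$. Let $t_N$ be the mean length of a shortest matching between two independent uniform samples of size $N$ in $[0,1]^k$.

**Proposition 1.** *Let $\nu\ne\delta_0$. If $k\le2$, then $b(\nu)=\infty$. If $k\ge3$, then $0<b(\nu)\le C$, where $C$ does not depend on $\nu$.*

So $a_*>0$ exactly when the set $\{x:\rho(x)>0,\ \nu_x\ne\delta_0\}$ has positive volume. In this case we call the data *noisy*.

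**Proposition 2.** *(a) For every $a<a_*$ there is $h<\infty$ such that w.h.p. some $g\in F$ satisfies*
$$\|g\|_L\le n^{1/k},\qquad \sup|g|\le h,\qquad \sigma_n(g)>a.$$

*(b) If $k\ge3$ and Assumption 3(a) holds, then $a_*<\infty$ and $n^{1/k}\varkappa_n\to a_*$ in $L^1$.*

For signs, (b) is the matching formula stated in [5]. Upper and lower bounds for nonuniform laws, involving two constants, are proved in [2], and recent work on such constants includes [11, 18]. We need vector marks whose law depends on the position, so we give a direct proof. It uses dyadic chaining [6], boundary functionals as in [2], and the cut-off technique of homogenization theory (see [4]). We begin with two lemmas of a standard kind.

**Lemma 1.** *Let $\{U_i\}$ be a finite random family of points in a subset $K$ of a cube $Q_0$ of side $D$. Given the points, let the marks $\zeta_i$ be independent and centered, with $|\zeta_i|\le2$. Put $w:=E\sum|\zeta_i|$, and let $N_j$ be the number of dyadic subcubes of side $2^{-j}D$ that meet $K$. Let $Z$ be the supremum of $\sum\zeta_i\cdot g(U_i)$ over all $g$ with $\|g\|_L\le1$ and $|g|\le D$ on $Q_0$. Then, for every $J\ge0$,*
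$$EZ\le C_kD\Big(2^{-J}w+\sum_{j=0}^J2^{-j}\sqrt{N_jw}\Big).\tag{4}$$
*If $k\ge3$, then $EZ\le C_kDw^{1-1/k}$.*

*Proof.* On each cube of level $j$, let $g_j$ equal the value of $g$ at its center, and put $g_{-1}=0$. Then $|g-g_J|\le C_kD2^{-J}$ and $|g_j-g_{j-1}|\le C_kD2^{-j}$. By the Cauchy–Schwarz inequality, the sum of $E|\sum_{U_i\in Q}\zeta_i|$ over the cubes of level $j$ is at most $\sqrt{2N_jw}$. This proves (4).

If $w\ge1$, use $N_j\le2^{jk}$ and choose $J$ with $2^{Jk}\le w<2^{(J+1)k}$. If $w<1$, use $EZ\le Dw$. □

Attach Euclidean marks to the $X_i$ so that the pairs remain i.i.d. Divide $\mathbb R^k$ into cubes of side $\ell n^{-1/k}$. For each cube $Q$, let $\Pi_Q$ be the marked sample in $Q$, magnified by $n^{1/k}$ and translated to $[0,\ell]^k$. Let $\Pi_x$ be a Poisson process on $[0,\ell]^k$ of intensity $\rho(x)$, whose independent marks have the conditional law of the mark given $X=x$.

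**Lemma 2.** *Let $\Psi\ge0$ be a lower semicontinuous function of a finite marked configuration. Suppose that $\Psi(\emptyset)=0$ and that adding a point changes $\Psi$ by a bounded amount. Then w.h.p.*
$$\frac1n\sum_Q\Psi(\Pi_Q)>\theta\qquad\text{whenever}\qquad\theta<\ell^{-k}\int_{\{\rho>0\}}E\Psi(\Pi_x)\,dx.$$

*Proof.* Let $Q_n(x)$ be the cube containing $x$. The mean of $n^{-1}\sum_Q\Psi(\Pi_Q)$ is $\ell^{-k}\int E\Psi(\Pi_{Q_n(x)})\,dx$. Apply Lebesgue's differentiation theorem with a countable convergence-determining family of functions of the mark. It shows that, for almost every $x$ with $\rho(x)>0$, the mean measure of $\Pi_{Q_n(x)}$ converges weakly to that of $\Pi_x$. Hence $\Pi_{Q_n(x)}\to\Pi_x$ in law, and Fatou's lemma gives the required lower bound for the mean. The variance is $O(1/n)$ by the Efron–Stein inequality. □

*Proof of Proposition 1.* The supremum in $d_\nu(\ell)$ is nonnegative. It is positive when $Q$ contains a single point and that point has a nonzero mark. So $b(\nu)>0$. For $k\ge3$, Lemma 1, applied to the marks and to differences of optimally coupled marks, gives
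$$b(\nu)\le C,\qquad |b(\nu)-b(\nu')|\le C\varkappa(\nu,\nu')^{1-1/k}.\tag{5}$$

Let $k\le2$. Projecting the marks on a suitable line, we may assume $m=1$. If $\zeta'$ is an independent copy of $\zeta$, symmetrization and Jensen's inequality give $2b(\nu)\ge b_kE|\zeta-\zeta'|$. It remains to show that $b_k=\infty$.

Let $N_\pm$ be the numbers of points with marks $\pm1$ in $Q$. A 1-Lipschitz function on $Q$ bounded by $\ell$ extends to a member of $F_0(3Q)$, where $3Q$ is the concentric cube of side $3\ell$. If this member is chosen using only the data in $Q$, the other points contribute zero on average.

For $k=1$, the constants $\pm\ell$ give $3b_1\ge E|N_+-N_-|$, which tends to infinity with $\ell$. For $k=2$, keep $N=\min\{N_+,N_-\}$ points of each sign, and take their Kantorovich potential vanishing at the center of $Q$. This gives
$$9\ell^2b_2\ge\ell\,(Et_N-E|N_+-N_-|)\ge\ell\,(Et_N-\ell).$$
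By [1], $t_N\ge\mathrm{const}\sqrt{N\log N}$ in the plane. Letting $\ell\to\infty$, we get $b_2=\infty$. □

*Proof of Proposition 2.* (a) Take $\Psi=\sup_{\phi\in F_0([0,\ell]^k)}\sum\xi_i\cdot\phi(U_i)$. By scaling,
$$\ell^{-k}E\Psi(\Pi_x)=\rho(x)^{1-1/k}d_{\nu_x}\big(\ell\rho(x)^{1/k}\big).$$
By Fatou's lemma, the integral of this function exceeds $a$ for large $\ell$. Apply Lemma 2 and glue the maximizers of the individual cubes. This gives $g$, with $h=\ell$.

(b) By (a), $n^{1/k}\varkappa_n>a$ w.h.p. for each $a<a_*$. It therefore suffices to show that $\limsup n^{1/k}E\varkappa_n$ is finite and at most $a_*$.

*Step 1.* Consider a Poisson process of intensity $\lambda$ on a fixed cube $Q_0$, with marks of law $\nu$. Put $S(g):=\sum\zeta_i\cdot g(U_i)$. We claim that
$$\limsup_{\lambda\to\infty}\lambda^{1/k-1}E\sup_{\|g\|_*\le1}S(g)\le b(\nu)|Q_0|.\tag{6}$$

Take a cube $Q\subset Q_0$ and a linear map $A$ with $\|A\|_L\le1$. Let $\Theta_Q(A)$ be the supremum of $S(\phi)$ over the maps $\phi$ that vanish outside $Q$ and satisfy $\|\phi+A\|_L\le1$. Averaging two competitors shows that $\Theta_Q(A)+\Theta_Q(-A)\le2\Theta_Q(0)$. Reflection in the center of $Q$ shows that $\Theta_Q(A)$ and $\Theta_Q(-A)$ have the same law. Hence
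$$E\Theta_Q(A)\le E\Theta_Q(0)\le\lambda^{1-1/k}b(\nu)|Q|.\tag{7}$$

Fix $\eta\in(0,1/2)$ and $u$ with $\|u\|_*\le1$. By the theorems of Rademacher and Vitali, finitely many disjoint closed cubes $Q\subset Q_0$ cover $Q_0$ up to volume $\eta$ and satisfy $|u-p_Q|\le\eta^2r_Q$ on $Q$. Here $r_Q$ is the side of $Q$ and $p_Q$ is an affine map with $\|p_Q\|_L\le1$. Put
$$\mathcal U:=\Big\{g:\|g\|_*\le1,\ \sup_{Q_0}|g-u|<\eta^2\min_Qr_Q\Big\},\qquad \chi_Q:=\min\Big\{1,\frac{\operatorname{dist}(\cdot,Q^c)}{\eta r_Q}\Big\}.$$
For $g\in\mathcal U$ write $g=\sum_Q\phi_Q+\psi$, where $\phi_Q:=\chi_Q(g-p_Q)$.

On $Q$, both $\phi_Q+p_Q$ and $\psi$ are convex combinations of $g$ and $p_Q$ with weights $\chi_Q$ and $1-\chi_Q$. Also $|g-p_Q||\nabla\chi_Q|\le2\eta$. So both maps have Lipschitz norm at most $1+2\eta$, and (7) applies to $\phi_Q/(1+2\eta)$.

On the sets $\{\chi_Q=1\}$ the map $\psi=p_Q$ does not depend on $g$, so its contribution there has mean zero. The rest of $Q_0$ has volume at most $C\eta$, and there we use Lemma 1. Altogether,
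$$E\sup_{g\in\mathcal U}S(g)\le\lambda^{1-1/k}\big[(1+2\eta)b(\nu)|Q_0|+C\eta^{1-1/k}\big],\tag{8}$$
with $C$ independent of $u$, $\eta$ and $\lambda$.

By the Arzelà–Ascoli theorem, finitely many sets $\mathcal U$, chosen independently of $\lambda$, cover $\{\|g\|_*\le1\}$. Adding a point changes $\sup_{\mathcal U}S$ by a bounded amount. By the Poincaré inequality for Poisson processes [13], its variance is therefore $O(\lambda)$. So the mean of the largest of these suprema exceeds the largest of their means by at most $O(\sqrt\lambda)=o(\lambda^{1-1/k})$. Letting $\lambda\to\infty$ and then $\eta\to0$ in (8), we obtain (6).

*Step 2.* Deleting the observations in a given region preserves conditional centering. By Lemma 1, the shell $2^j\le|X|<2^{j+1}$, $j\ge0$, contributes at most $C2^{j-j\beta(1-1/k)}$ to $n^{1/k}E\varkappa_n$. These bounds are summable. Hence $n^{1/k}E\varkappa_n$ is bounded, and it suffices to treat the observations in a fixed large cube.

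Within this cube, all but mass $\varepsilon$ of the singular part of $\mu$ lies in a compact null set $K$. The remaining singular mass contributes at most $C\varepsilon^{1-1/k}$. For $K$ we have $N_j=o(2^{jk})$. Taking $2^J\asymp Mn^{1/k}$ in (4), with $M$ arbitrarily large, shows that $K$ contributes $o(1)$. Thus the singular part can be discarded. Replacing $n$ by a Poisson sample size of mean $n$ changes $nE\varkappa_n$ by $O(\sqrt n)$.

We are left with a Poisson process of intensity $n\rho$ on a cube, with marks $\nu_x$. Choose $\rho'\ge0$ and centered laws $\nu'_x$, constant on the cells of a dyadic partition, so that over this cube
$$\int|\rho-\rho'|\,dx+\int\rho\,\varkappa(\nu_x,\nu'_x)\,dx\le\varepsilon .$$
Couple the two processes so that they share points of intensity $n\min\{\rho,\rho'\}$, with optimally coupled marks. By Lemma 1, the mean suprema differ by at most $C(n\varepsilon)^{1-1/k}$. Applying (6) in each cell, we bound the upper limit by
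$$\int b(\nu'_x)\rho'^{\,1-1/k}dx+C\varepsilon^{1-1/k}.$$
By (5) and Jensen's inequality this is at most $a_*+C\varepsilon^{1-1/k}$. Let $\varepsilon\to0$. □

## 5. THE CONSISTENCY THRESHOLD AND THE CONVERGENCE RATE

**Theorem 1.** *Let Assumptions 1 and 2 hold and let the data be noisy. Then $\{\alpha_n\}$ is consistent if and only if*
$$\alpha_n\to0\qquad\text{and}\qquad\liminf_{n\to\infty}n^{1/k}\alpha_n\ge a_*.\tag{9}$$
*In particular, for $k\le2$ the second condition reads $n^{1/k}\alpha_n\to\infty$.*

Now let $f_n\in F$ be any measurably chosen approximate minimizers:
$$G_n(f_n)\le G_n^*+O_P(\alpha_n).\tag{10}$$

**Theorem 2.** *Let Assumptions 1–3 hold and let the data be noisy. Suppose that $\alpha_n\to0$ and $n^{1/k}\alpha_n\to a\in(0,\infty]$.*

*(i) If $a<a_*$, there is $\delta>0$ such that w.h.p.*
$$G_n^*\le R^*-\delta,\qquad R(f_n)\ge R^*+\delta,\qquad\delta\le n^{-1/k}\|f_n\|_L\le1/\delta.$$

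*(ii) If $a\ge a_*$, then $R(f_n)\to R^*$ and $n^{-1/k}\|f_n\|_L\to0$ in probability.*

*(iii) If $k\ge3$ and $a>a_*$, then $\|f_n\|_L=O_P(1)$ and $R(f_n)-R^*=O_P(\alpha_n)$. If moreover $E\mathcal L(Y,f_*(X))^2<\infty$, then*
$$L\Big(1-\frac{a_*}a\Big)-o_P(1)\le\frac{G_n^*-R^*}{\alpha_n}\le V(f_*)+o_P(1).$$

For $k\ge3$, let $\tau_k:=\lim N^{1/k-1}t_N$ be the bipartite matching constant. Let $T_n$ be the length of a shortest matching between $X_1,\dots,X_N$ and $X_{N+1},\dots,X_{2N}$, where $N=\lfloor n/2\rfloor$.

**Corollary 1.** *Let $k\ge3$ and $m=1$, and consider problems satisfying Assumptions 1 and 2.*

*(a) We have $a_*\le2^{1/k-1}\tau_k\int\rho^{1-1/k}dx$. Equality holds for the absolute loss (with $L=1$).*

*(b) Let $\mathcal X$ be a bounded Borel set of positive volume. A sequence is consistent for all problems with $X\in\mathcal X$ if and only if*
$$\alpha_n\to0\qquad\text{and}\qquad\liminf n^{1/k}\alpha_n\ge2^{1/k-1}\tau_k|\mathcal X|^{1/k}.$$

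*(c) Suppose that Assumption 3(a) holds and $\int\rho>0$. Then the data-driven choice $\alpha_n=T_n/n$ is consistent. For the absolute loss, $\alpha_n=\theta T_n/n$ is inconsistent for every $\theta\in(0,1)$.*

**Remark 1.** Theorem 1 requires no moments of $X$ and no regularity of $\mu$. Heavy tails act only through the integral (3), which may diverge. The dimension $m$ affects only the constant.

**Remark 2.** Unlike [8], we assume convexity and use the whole class $F$. The sufficiency of (9) passes at once to every subclass containing $f_*$. For $a=0$ the optimal values are inconsistent by Theorem 1, and we make no claim about $R(f_n)$.

*Proof of Theorem 1.* Dividing the loss by $L$, we assume from now on that $L=1$. Put
$$\Delta(v):=\mathcal L(Y,f_*(X)+v)-\mathcal L(Y,f_*(X)),\qquad r(v):=\Delta(v)+\xi\cdot v,$$
and $B:=c'+2\mathcal L(Y,f_*(X))$. An index $i$ refers to the $i$-th observation. The function $r$ is nonnegative and 2-Lipschitz, and $r(v)=o(|v|)$ as $v\to0$. Moreover,
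$$\Delta(v)\ge c|v|-B,\qquad EB<\infty.\tag{11}$$
Let
$$H_n(g):=\frac1n\sum_i\Delta_i(g(X_i))+\alpha_n\|g\|_L .$$
Then $H_n(0)=0$ and
$$|G_n(f_*+g)-R_n(f_*)-H_n(g)|\le\alpha_nV(f_*).\tag{12}$$
So, when $\alpha_n\to0$, consistency is equivalent to $\inf H_n\to0$ in probability.

*Sufficiency.* Let $\pi_h$ be the projection onto the ball $\{|v|\le h\}$. Put $\omega_h:=(1+2/c)B\,1\{2B>ch\}$, so that $E\omega_h\to0$ as $h\to\infty$. We have
$$\Delta(v)\ge\Delta(\pi_hv)+\frac c2(|v|-h)_+-\omega_h.\tag{13}$$
Indeed, let $|v|>h$. If $2B\le ch$, then $\Delta(\pi_hv)\ge ch/2$, and convexity gives $\Delta(v)\ge(|v|/h)\Delta(\pi_hv)$. If $2B>ch$, use (11) and $\Delta(\pi_hv)\le h<2B/c$.

We also have $\|\pi_hg\|_L\le\|g\|_L$ and $\Delta(v)\ge-\xi\cdot v$. By (13), it is therefore enough to prove that, for each $h$,
$$\Sigma_n(\alpha_n)\xrightarrow{P}0,\qquad\text{where}\quad\Sigma_n(\alpha):=\sup_{|g|\le h}\big[\sigma_n(g)-\alpha\|g\|_L\big]\ge0 .$$
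Replace $(X,\xi)$ by $(0,0)$ when $|X|>D$. This changes $\Sigma_n$ by at most $h\mu_n(|x|>D)$ and does not increase $a_*$. Since $D$ is arbitrary, we may assume that $X$ is bounded.

For $\alpha\le1$, divide the range of $X$ into at most $C\alpha^{-k}$ cells $Q$ of diameter at most $\alpha$. Replacing $g$ by one of its values in each cell gives $\Sigma_n(\alpha)\le\frac hn\sum_Q|\sum_{X_i\in Q}\xi_i|$. The Cauchy–Schwarz and Efron–Stein inequalities yield
$$E\Sigma_n(\alpha)\le Ch(n\alpha^k)^{-1/2},\qquad\operatorname{Var}\Sigma_n(\alpha)\le Ch^2/n.\tag{14}$$
This settles the case $k\le2$.

Let $k\ge3$. For $|g|\le h$ we have $\sigma_n(g)\le h$ and $\sigma_n(g)\le\varkappa_n(\|g\|_L+h)$. Hence
$$\Sigma_n(\alpha_n)\le h\,(1-\alpha_n/\varkappa_n)_++h\alpha_n .$$
The right-hand side tends to zero by (9) and Proposition 2(b). This argument also works if $a_*=0$ and $\liminf n^{1/k}\alpha_n>0$.

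*Necessity.* The sequence $\alpha_n'=n^{-1/(2k)}$ is consistent. Raising the parameter from $\alpha'_n$ to $\alpha_n$ increases $G_n^*$ by at least $\alpha_n-\alpha_n'$, because $V\ge1$. So consistency forces $\alpha_n\to0$.

Suppose that $n^{1/k}\alpha_n\le a_1<a_2<a_*$ along a subsequence. Take $g$ from Proposition 2(a) with $\sigma_n(g)>a_2$. For $s>0$,
$$H_n(sg)\le-s(a_2-a_1)+\frac1n\sum_i\sup_{|v|\le sh}r_i(v).$$
By dominated convergence, $E\sup_{|v|\le sh}r(v)=o(s)$ as $s\to0$. Fixing a small $s$, we find $\delta>0$ such that, along the subsequence,
$$\inf H_n\le-5\delta\quad\text{w.h.p.}\tag{15}$$
Thus $\{\alpha_n\}$ is inconsistent. □

The case $k\le2$ of Theorem 2 requires one more lemma.

**Lemma 3.** *If $X$ is bounded, there are random variables $W_n\ge0$ with $EW_n\le Cn^{-1/k}$ such that, for all Lipschitz $\varphi\ge0$,*
$$\int\varphi\,d\mu\le2\int\varphi\,d\mu_n+W_n\|\varphi\|_L.$$

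*Proof.* We may write $X_i=\gamma(u_i)$, where the $u_i$ are uniform on $[0,1]$ and $\gamma$ is a $1/k$-Hölder space-filling curve composed with a nondecreasing map of $[0,1]$ into itself. To see this, lift $\mu$ to $[0,1]$ by a Borel right inverse of the curve and take the quantile function. By Hölder's inequality, the dyadic intervals $I$ of length $2^{-j}$ satisfy
$$\sum_I\operatorname{diam}\gamma(I)\le C2^{j(1-1/k)}.$$

Give each $u_i$ capacity $2/n$. For $j=J,J-1,\dots,0$, where $J=\lceil\log_2n\rceil$, assign as much of the remaining Lebesgue measure as possible to points in the same interval of length $2^{-j}$. In the end all mass is assigned.

The mass assigned within $I$ at a level $j<J$ is at most $2^{-j}$. It is zero unless one half of $I$ contains fewer than half of its expected number of points. By Chernoff's bound, its mean is at most $2^{1-j}\exp(-n2^{-j}/16)$. This estimate is trivially valid for $j=J$ as well.

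Applying $\gamma$, we have transported $\mu$ to a measure dominated by $2\mu_n$. The cost $W_n$ satisfies
$$EW_n\le C\sum_{j\le J}2^{-j/k}\exp(-n2^{-j}/16)\le Cn^{-1/k}.\qquad\square$$

*Proof of Theorem 2.* Put $g_n:=f_n-f_*$. By (10) and (12),
$$H_n(g_n)\le\inf H_n+O_P(\alpha_n)\le O_P(\alpha_n).\tag{16}$$
By (11), it follows that w.h.p.
$$\alpha_n\|g_n\|_L+c\int|g_n|\,d\mu_n\le EB+1.\tag{17}$$
Since $E|X|<\infty$, we obtain
$$|g_n(0)|=O_P(1+\|g_n\|_L).\tag{18}$$
If $a<\infty$, then w.h.p. $\|g_n\|_L\le s_1n^{1/k}$, where $s_1:=(EB+2)/a$.

Let $D_n(g):=E\Delta(g(X))-\frac1n\sum_i\Delta_i(g(X_i))$. Maurer's inequality [15] states that, for 1-Lipschitz $\psi_i:\mathbb R^m\to\mathbb R$ and independent symmetric signs,
$$E\sup_g\sum_i\epsilon_i\psi_i(g(x_i))\le\sqrt2\,E\sup_g\sum_{i,j}\epsilon_{ij}g^{(j)}(x_i),$$
where $g^{(j)}$ are the coordinates of $g$. With symmetrization it gives, for the classes $\mathcal G$ used below,
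$$E\sup_{\mathcal G}D_n\le2\sqrt{2m}\,E\sup_{\mathcal G}\tilde\sigma_n.\tag{19}$$
Here $\tilde\sigma_n$ is formed with marks that are uniform on $\{\pm m^{-1/2}\}^m$ and independent of the sample. For $k\ge3$, Proposition 2(b) then yields
$$E\sup_{\|g\|_*\le M}D_n(g)\le CMn^{-1/k}.\tag{20}$$
We shall also use the inequality
$$\sigma_n(g)\le\varkappa_n\|g\|_L+|g(0)|\,|\bar\xi_n|,\qquad\bar\xi_n:=\frac1n\sum_i\xi_i=O_P(n^{-1/2}).\tag{21}$$

*Part (i).* We spread the errors at the sample points over their neighbourhoods, an idea used for interpolating estimators in, for example, [12].

The bound on $G_n^*$ follows from (15). With $\delta$ from (15), choose $h$ and then $D$ so that $E\omega_h<\delta$ and $hP(|X|>D)<\delta$. By (13), (15) and (16), w.h.p.
$$\frac1n\sum_{|X_i|\le D}\xi_i\cdot\pi_hg_n(X_i)\ge2\delta.\tag{22}$$
Apply (14) to the truncated sample, with $\alpha=Mn^{-1/k}$ and $M$ large. It shows that w.h.p. the left-hand side of (22) is at most $Mn^{-1/k}\|g_n\|_L+\delta$. Thus $\|f_n\|_L$ has order $n^{1/k}$.

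By (22), at least $n\delta/h$ observations satisfy $|X_i|\le D$ and $|g_n(X_i)|\ge\delta$. Divide the ball $\{|x|\le D\}$ into at most $Cn$ nonrandom cells of diameter at most $\delta/(2s_1n^{1/k})$. Let $A_n$ be the union of the cells containing such observations. Then w.h.p. $|g_n|\ge\delta/2$ on $A_n$, and for every $\Lambda>0$
$$\delta/h\le\mu_n(A_n)\le(1+\Lambda)\mu(A_n)+\sum_Q\big(\mu_n(Q)-(1+\Lambda)\mu(Q)\big)_+ .$$
Since $(y-t)_+\le y^2/t$ for $t>0$, each term of the last sum has mean at most $1/(n\Lambda)$. So the sum has mean at most $C/\Lambda$, and its variance is $O(1/n)$. Taking $\Lambda$ large, we get $\mu(A_n)\ge\delta'$ w.h.p., for some $\delta'>0$.

By convexity and Assumption 3(b),
$$e(x):=\inf_{|v|\ge\delta/2}E[\Delta(v)\mid X=x]>0\qquad\mu\text{-a.e.}$$
Therefore, w.h.p.,
$$R(f_n)-R^*\ge\inf_{\mu(A)\ge\delta'}\int_Ae\,d\mu>0.$$
Decreasing $\delta$ completes the proof of (i).

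*Part (iii).* By the Marcinkiewicz–Zygmund law with exponent $k/(k-1)$, we have $\sigma_n(f_*)=o_P(n^{-1/k})$. Convexity, (18), (21) and Proposition 2(b) give
$$G_n(f_n)-R_n(f_*)\ge\alpha_nV(f_n)-\sigma_n(f_n)+\sigma_n(f_*)\ge\alpha_nV(f_n)\Big(1-\frac{a_*}a-o_P(1)\Big).\tag{23}$$
The left-hand side is at most $O_P(\alpha_n)$. So $V(f_n)$ and $\|g_n\|_*$ are $O_P(1)$. By (16) and (20),
$$R(f_n)-R^*\le H_n(g_n)+D_n(g_n)\le O_P(\alpha_n).$$

Under the second moment condition, $R_n(f_*)-R^*=o_P(\alpha_n)$. The upper bound for $G_n^*$ then follows from $G_n^*\le G_n(f_*)$. The lower bound follows from (23), applied to minimizers with error $o(\alpha_n)$.

*Part (ii) for $k\ge3$.* By (iii), only the case $a=a_*$ remains. It suffices to show that $\|g_n\|_L=o_P(n^{1/k})$, because (16), (18) and (20) then give $R(f_n)\to R^*$. Fix $s_0\in(0,s_1)$. We show that, when $n^{-1/k}\|g\|_L\in[s_0,s_1]$, the linearized problem gains strictly more than the true one.

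Let $\mathcal E$ be a finite $c/4$-net of the unit sphere of $\mathbb R^m$. The data are noisy and each $\nu_x$ is centered. Hence there are constants $\varepsilon,\bar B>0$ and a set of positive volume on which $\rho(x)>0$ and each of the events
$$\{|\xi|>\varepsilon,\ B<\bar B\},\qquad\{\xi\cdot e>-c/4,\ B<\bar B\}\quad(e\in\mathcal E)$$
has positive probability given $X=x$. Put
$$M:=2(\bar B+2s_1+1)/c,\qquad t:=(\bar B+1)/\varepsilon,$$
and choose $\ell$ with $s_0(\ell/4-1)\ge M+t$.

Use the cubes of Lemma 2, with marks $(\xi,B)$, and work in magnified coordinates. Let $O$ be the closed ball of radius $\ell/4$ about the center of a cube. Call the cube *special* if the following conditions hold.

- The ball $O$ contains exactly one sample point $U_0$. This point is at distance less than 1 from the center, and its marks satisfy $|\xi_0|>\varepsilon$ and $B_0<\bar B$.
- For each $z\in\partial O$ and $e\in\mathcal E$, some sample point at distance less than 1 from $z$ has $\xi\cdot e>-c/4$ and $B<\bar B$.

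These conditions define an open set of configurations, which has positive probability under $\Pi_x$ for all $x$ in the set above. By Lemma 2, there is $\theta>0$ such that w.h.p. at least $\theta n$ cubes are special.

Let $s:=n^{-1/k}\|g\|_L\in[s_0,s_1]$. We construct a map $g'$ with $\|g'\|_L\le\|g\|_L$, equal to $g$ outside the special cubes, such that in each special cube $Q$
$$\sum_{X_i\in Q}\Delta_i(g(X_i))\ge1-\sum_{X_i\in Q}\xi_i\cdot g'(X_i).\tag{24}$$

Suppose first that $|g(z)|\ge M$ for some $z\in\partial O$. There is a point $U_i$ within distance 1 of $z$ with $B_i<\bar B$ and $\xi_i\cdot g(z)\ge-c|g(z)|/2$. By (11),
$$r_i(g(U_i))\ge r_i(g(z))-2s_1\ge cM/2-\bar B-2s_1=1 .$$
So (24) holds with $g'=g$ on $Q$.

Otherwise $|g|<M$ on $\partial O$. Keep $g$ outside the interior of $O$ and set $g'(U_0):=t\xi_0/|\xi_0|$. By the choice of $\ell$, the resulting map on $\partial O\cup\{U_0\}$ is $s$-Lipschitz. Kirszbraun's theorem extends it to $O$ with the same constant. Since $\Delta_0(g(U_0))\ge-\bar B\ge1-\xi_0\cdot g'(U_0)$, inequality (24) holds again.

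In both cases $|g'-g|\le s_1\ell$. Now take $g=g_n$. On the event $n^{-1/k}\|g_n\|_L\in[s_0,s_1]$, relations (18), (21) and (24) give, apart from an event of vanishing probability,
$$H_n(g_n)\ge\theta+\alpha_n\|g_n\|_L-\sigma_n(g')\ge\theta-s_1n^{1/k}|\alpha_n-\varkappa_n|-O_P(n^{1/k-1/2})=\theta-o_P(1).$$
By (16), the probability that $n^{-1/k}\|g_n\|_L\in[s_0,s_1]$ tends to zero. As $s_0$ is arbitrary, $\|g_n\|_L=o_P(n^{1/k})$.

*Part (ii) for $k\le2$.* Here $a=\infty$, and (17) gives $\|g_n\|_L\le C/\alpha_n=o(n^{1/k})$ w.h.p. Fix $h$ and put $\varphi_n:=(|g_n|-h)_+$. By (13) and (16),
$$H_n(\pi_hg_n)+\frac c2\int\varphi_n\,d\mu_n\le E\omega_h+o_P(1).$$
By Theorem 1, $\inf H_n\to0$ in probability. So each of the two terms on the left is at most $E\omega_h+o_P(1)$.

Apply (19) to the class $\{|g|\le h,\ \|g\|_L\le C/\alpha_n\}$, and then (14) with $n^{-1/k}\ll\alpha\ll\alpha_n$. This gives $D_n(\pi_hg_n)\le o_P(1)$. By Lemma 3,
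$$R(f_n)-R^*\le H_n(\pi_hg_n)+D_n(\pi_hg_n)+\int\varphi_n\,d\mu\le(1+4/c)E\omega_h+o_P(1).$$
It remains to let $h\to\infty$. □

*Proof of Corollary 1.* First let Assumption 3(a) hold, and take as marks symmetric signs independent of the $X_i$. By altering $O(\sqrt n)$ of them on average, independently of the $X_i$, we can obtain $N$ signs of each kind, and one zero if $n$ is odd. This changes $n\varkappa_n$ by $O(\sqrt n)$ in $L^1$. By Kantorovich duality, the new supremum has the law of $T_n$. So Proposition 2(b) gives
$$n^{1/k-1}T_n\to b_k\int\rho^{1-1/k}dx\quad\text{in }L^1.\tag{25}$$
The uniform law on $[0,1]^k$ shows that $b_k=2^{1/k-1}\tau_k$.

Any centered $\zeta\in[-1,1]$ can be written as $E[\epsilon\mid\zeta]$ with a symmetric sign $\epsilon$. Hence $b(\nu)\le b_k$ by Jensen's inequality. For the absolute loss $\xi=\pm1$, so (2) gives $b(\nu_x)=b_k$. This proves (a).

If $X\in\mathcal X$, Hölder's inequality gives $\int\rho^{1-1/k}\le|\mathcal X|^{1/k}$, with equality for the uniform law. So (b) follows from (a) and Theorem 1, whose sufficiency proof also covers $a_*=0$.

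Finally, by (25), $\theta T_n/n$ lies w.h.p. between two nonrandom sequences, both equivalent to $\theta b_kn^{-1/k}\int\rho^{1-1/k}$. Since $G_n^*$ is monotone in $\alpha_n$, (c) follows from the sufficiency proof and from (15). □

**Example 2.** (*Continuation of Example 1.*) A sequence $\alpha_n\to0$ is consistent if and only if
$$n\alpha_n\to\infty\ \ (k=1),\qquad\sqrt n\,\alpha_n\to\infty\ \ (k=2),\qquad\liminf n^{1/k}\alpha_n\ge2^{1/k-1}\tau_k\ \ (k\ge3).$$
For $k=1$ one may take $\alpha_n=n^{-1}\log(n+1)$, whereas the rule of [8] needs $\alpha_n\gg n^{-1/2}$. For $k=3$, the simulations in [10] suggest $\tau_3\approx0.71$, which places the threshold near $0.45\,n^{-1/3}$. The threshold is the same for every $f_*$ and for every noise level $\varepsilon>0$, however small.
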